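# The Approximability of In-Context Prompt Design with Shared and Retrieved Prompts

Claude

*Autonomous unpublished manuscript*

**Abstract.** In-context prompt design chooses $T$ examples to label so that the largest posterior variance over a set of test queries is small. We determine how well this can be done in polynomial time in the Bayesian linear model, assuming only a bound $L$ on the signal-to-noise ratio of one label. If all queries share one prompt, the approximation threshold is exactly $1+L/2+\sqrt{L+L^2/4}$, which is the square of the golden ratio for $L=1$. If each query retrieves its own prompt of $c$ labeled examples, the threshold is $\Theta(c/\log^2 c)$. Labeling nothing already gives the ratio $1+cL$. So with retrieval, efficient selection gains only a factor $\Theta(\log^2 c)$ in the worst case, even when given any constant multiple of the budget. The lower bounds assume $\mathrm P\ne\mathrm{NP}$ and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, respectively. Neither threshold depends on the dimension, the pool size, or the number of queries.

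## 1 Introduction

A large language model (LLM) can be adapted to a task by placing labeled examples in its prompt. When labels come from human experts, the main decision is which examples to label. Mukherjee et al. [1] cast this decision as G-optimal design: label $T$ examples from a pool, each at most once, to minimize the largest posterior variance over $K$ test queries. They observed that this objective is not supermodular. They then analyzed a greedy algorithm, GO, assuming that the pool contains a tight cluster close to all queries. This leaves open what any efficient algorithm can guarantee on an arbitrary pool.

The budget in [1] stands for two different resources, the cost of labels and the length of the prompt. Selective annotation [2] separates them. A bank of $T$ examples is labeled once, and each query retrieves $c\le T$ of them. For instance, an expert may label the themes of a thousand sets of movies, while each query is shown only twenty. We study this two-stage problem, whose case $c=T$ is the problem of [1].

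Our contributions are as follows.

**(1)** For a shared prompt, we give an algorithm with ratio arbitrarily close to $\rho(L)=1+L/2+\sqrt{L+L^2/4}$, and we prove that every smaller ratio is NP-hard (Theorem 1). In the normalization used in the analysis of [1], the threshold is $\rho(1)=(3+\sqrt5)/2$. The ratio of GO can be $\Omega(T)$.

**(2)** For retrieved prompts, we give an algorithm with ratio $O(c/\log^2c)$ (Theorem 2). It rests on a dimension-free theorem about sparse approximation in Euclidean space.

**(3)** We prove a matching $\Omega(c/\log^2 c)$ lower bound (Theorem 3). It holds even if the algorithm may exceed the budget by any constant factor and the best prompts are retrieved for it at no cost.

Results (2) and (3) are our main results. Together with (1), they show that retrieval turns a problem with a small constant approximation ratio into one that is almost inapproximable.

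Section 2 defines the problem, Section 3 describes the algorithms, and Section 4 states their guarantees. Section 5 concludes. Related work is in Appendix A and the proofs are in Appendix B.

## 2 Setting

There are $n$ training examples $x_1,\dots,x_n\in\mathbb R^d$ and $K$ test queries $u_1,\dots,u_K\in\mathbb R^d$. The label of example $i$ is $\langle x_i,\theta\rangle$ plus independent Gaussian noise, and $\theta$ has a Gaussian prior. After a linear change of variables, the prior covariance is $I$ and the noise variance is $1$. Our only assumption is that $\|x_i\|^2\le L$ for all $i$.

A *prompt* is a set $Q\subseteq[n]$. Given its labels, the posterior variance of $\langle u,\theta\rangle$ is $v(u,Q)=u^\top(I+\sum_{i\in Q}x_ix_i^\top)^{-1}u$. We use two standard expressions for it:

$$
v(u,Q)=\min_{w\in\mathbb R^Q}\Big\{\Big\|u-\sum_{i\in Q}w_ix_i\Big\|^2+\|w\|^2\Big\}
=\max_{y\neq0}\frac{\langle u,y\rangle^2}{\|y\|^2+\sum_{i\in Q}\langle x_i,y\rangle^2}. \tag{1}
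$$

For a labeling budget $T$ and a prompt length $c\le T$, let

$$
f(S)=\max_{k\in[K]}\ \min_{Q\subseteq S,\ |Q|\le c}v(u_k,Q),\qquad \mathrm{OPT}=\min_{S\subseteq[n],\ |S|\le T}f(S).
$$

An *$\alpha$-approximation* outputs a set $S$ with $|S|\le T$ and prompts $Q_k\subseteq S$ with $|Q_k|\le c$, such that $v(u_k,Q_k)\le\alpha\,\mathrm{OPT}$ for all $k$. When $c=T$, every query can use all of $S$, and we call the prompt *shared*. By (1), $v(u,Q)\ge\|u\|^2/(1+cL)$ when $|Q|\le c$. Hence the empty set is a $(1+cL)$-approximation.

## 3 Algorithms

Both algorithms start from the convex relaxation

$$
\begin{aligned}
\text{minimize } v\quad\text{subject to}\quad
&0\le q_{ki}\le p_i\le1,\qquad \sum_ip_i\le T,\qquad\sum_iq_{ki}\le c,\\
&u_k^\top\Big(I+\sum_iq_{ki}x_ix_i^\top\Big)^{-1}u_k\le v\quad\text{for all }k.
\end{aligned}\tag{2}
$$

Its value is at most $\mathrm{OPT}$, and it can be solved to any fixed relative accuracy in polynomial time.

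### 3.1 Shared Prompt

Let $\lambda=1/\rho(L)$. This is the root in $(0,1)$ of $\lambda L=(1-\lambda)^2$. For $\xi\in[0,1]^n$, define

$$
N(\xi)=(1-\lambda)I+\sum_i(\xi_i-\lambda p_i)x_ix_i^\top,\qquad
\Psi(\xi)=\sum_i\xi_i+\sum_i\xi_i(1-\xi_i)\,x_i^\top N(\xi)^{-1}x_i .
$$

**Algorithm 1.**
1. Solve (2) and set $\xi=\lambda p$.
2. For $i=1,\dots,n$, replace $\xi_i$ by a value in $\{0,1\}$ that keeps $N(\xi)\succ0$ and does not increase $\Psi(\xi)$.
3. Label $S=\{i:\xi_i=1\}$.

Positivity of $N$ controls the variance of every query, and $\Psi$ controls the budget. With rank-one updates, the rounding takes $O(nd^2)$ arithmetic operations.

### 3.2 Retrieved Prompts

A solution of (2) gives each query a linear predictor, with weights $w_k$ on the training examples. Independent sampling preserves most of these predictors but can destroy some of them. We instead replace each training example by a combination of labeled ones, so that the residuals nearly cancel in every predictor.

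**Algorithm 2** (parameters are in Appendix B.3).
1. Solve (2) and compute the weights $w_k$.
2. By convex programming, find a matrix $C$ with small row sums and a small sum of column norms, such that the residuals $x_i-\sum_jC_{ij}x_j$ nearly cancel under every restriction of every $w_k$.
3. Sample columns of $C$ in proportion to their norms, and label the sampled examples.
4. Set aside the examples whose rows were estimated badly, and repeat steps 2 and 3 on the rest a logarithmic number of times. Then recurse on the examples set aside.
5. For each query, subsample its resulting predictor to $c$ examples.

## 4 Analysis

We analyze the shared prompt first and then turn to retrieval.

### 4.1 Analysis of Shared Prompts

**Theorem 1.** *Fix $L,\delta>0$ and let $c=T$. Algorithm 1 is a deterministic polynomial-time $(\rho(L)+\delta)$-approximation. Unless $\mathrm P=\mathrm{NP}$, there is no polynomial-time $(\rho(L)-\delta)$-approximation.*

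The proof is in Appendix B.2. The upper bound holds because $\Psi$ is monotone in each coordinate separately. The lower bound replaces each set of a set cover instance by a block of examples. A nuisance component cancels when the whole block is labeled, and it costs a factor $\rho(L)$ when only a small part of the block is labeled.

### 4.2 Analysis of Retrieved Prompts

**Theorem 2.** *For all $c\ge2$, there is an $O\big((1+L)\,c/\log^2c\big)$-approximation that runs in expected polynomial time. The implied constant is absolute.*

**Theorem 3.** *Fix $L>0$, $c\ge2$, and $\beta\ge1$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm finds, with probability $2/3$ on every instance, a set $S$ with*

$$
|S|\le\beta T\qquad\text{and}\qquad f(S)\le\frac{L}{5(1+L)^2}\cdot\frac{c}{\lceil\log_2c\rceil^2}\cdot\mathrm{OPT}.
$$

The proofs are in Appendices B.3 and B.4. For fixed $L$, the threshold is therefore $\Theta(c/\log^2c)$.

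The factor $\log^2c$ has the same source in both proofs. A polynomial of degree $m$ bounded by $1$ on $[-1,1]$ has slope at most $m$ at the origin, and odd Chebyshev polynomials attain this slope. A prompt of length $c$ can absorb coefficients of size $c^{O(1)}$, which allows $m\approx\log c$. The algorithm applies the Chebyshev polynomial to an operator on the training examples. The lower bound builds its features from the signed measure that certifies the slope bound.

The hard instances have many queries. The following simple bound, proved in Appendix B.5, shows that this is unavoidable.

**Proposition 4.** *There is an $O((1+L)\log(2K))$-approximation that runs in expected polynomial time.*

## 5 Conclusions

We found the approximation threshold of minimax prompt design exactly for a shared prompt, and up to a constant depending on $L$ for retrieved prompts. A shared prompt can be designed near-optimally without any clustering assumption. With retrieval, any guarantee better than order $c/\log^2c$ must use further information, such as a bound on the number of queries. These are worst-case statements about the linear model, and we make no empirical claims about LLMs. The exact dependence on $K$ and on $T/c$ remains open.

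## Appendix A: Related Work

**Prompt design.** The minimax objective is that of [1], and the division into annotation and retrieval is that of [2]. The guarantee for selective annotation in [3] concerns an influence score on a graph. We know of no earlier approximation threshold for the two-stage variance objective.

**Optimal design.** The closest results fall into four groups.

**(1)** For the *average* variance under a shared prompt, Mussmann [4] shows that greedy selection has ratio at most $L+1.582$. Lemma 5 shows that this fails for the maximum.

**(2)** For the maximum, Krause et al. [5] give a guarantee with an enlarged budget under a submodularity assumption.

**(3)** The rounding results of [6, 7, 8] need a budget at least as large as the dimension or an effective dimension. The proof of our Lemma 6 is a conditional-expectation argument in the spirit of [7, 9].

**(4)** Algorithmic Kadison–Singer theorems [10, 11] give two-sided spectral rounding that is dimension-free up to constant factors. The contribution of Theorem 1 is the exact constant and the matching hardness. Theorem 3 shows that efficient constant-factor rounding does not extend to retrieval.

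**Techniques.** Algorithm 2 combines Chebyshev acceleration, Maurey's sampling argument, and self-representation with a column-norm penalty as in [13]. A related sparse covering problem for convex hulls is studied in [12]. Lemma 10 is a transference statement of the kind usually proved with hypergraph containers [15, 16]. We prove it by entropy pinning, as in correlation rounding [14]. The duality between signed mixtures and extremal polynomials in Lemma 11 resembles its use in population recovery [17].

## Appendix B: Proofs

Notation introduced in a subsection is local to it. The vectors in both reductions are built from finitely many real constants. These can be replaced by close rationals, preserving the norm bound, with an arbitrarily small loss in the ratio.

### B.1 Properties of the Objective

GO repeatedly adds the example that most reduces the maximum variance.

**Lemma 5.** *For $L=1$, $K=d=2$, and even $T=c$, the ratio of GO can be at least $4(T+2)/9$.*

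*Proof.* The queries are $e_1$ and $e_2$. The pool has $T/2$ copies of each, so $\mathrm{OPT}\le2/(T+2)$. It also has $T$ copies of $\eta(e_1+e_2)$, where $\eta=1/(3T)$. After $s$ of these are labeled, the covariance is $I-b_s\mathbf 1\mathbf 1^\top$ with $b_s=s\eta^2/(1+2s\eta^2)$. One more lowers both variances by at least $\eta^2/4$. Labeling $e_1$ or $e_2$ lowers the other variance by $b_s^2/(2-b_s)\le\eta^2/9$. So GO takes only the short vectors and ends with variance $1-b_T\ge8/9$. ∎

### B.2 Proof of Theorem 1

**Lemma 6.** *Suppose that $N(\xi)\succ0$. For each $i$, one of the replacements $\xi_i\leftarrow0$ and $\xi_i\leftarrow1$ keeps $N\succ0$ and does not increase $\Psi$.*

*Proof.* If $x_i=0$, choose $0$. Otherwise put

$$
\tau=x_i^\top N^{-1}x_i>0,\qquad A=\sum_{j\ne i}\xi_j(1-\xi_j)(x_j^\top N^{-1}x_i)^2\ge0.
$$

Change $\xi_i$ by $t$ and let $y=1+t\tau$. The new matrix is positive definite exactly when $y>0$. The values $0$ and $1$ correspond to $y_0=1-\xi_i\tau$ and $y_1=1+(1-\xi_i)\tau\ge1$. By the Sherman–Morrison formula, up to terms independent of $y$, the new potential is

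$$
\frac y\tau+\frac{(y-y_0)(y_1-y)}{\tau y}+\frac A{\tau y}
=\frac{y_0+y_1}{\tau}+\frac{A-y_0y_1}{\tau y}.
$$

If $A\ge y_0y_1$, this is nonincreasing in $y$, and we move to $y_1$. Otherwise $y_0>0$ and the expression is increasing, and we move to $y_0$. ∎

**Upper bound.** Initially $N=(1-\lambda)I$, so $\Psi\le\lambda T\,(1+L/(1-\lambda))=T$. At the end $\Psi=|S|$, so $|S|\le T$. The final condition $N\succ0$ reads

$$
I+\sum_{i\in S}x_ix_i^\top\succ\lambda\Big(I+\sum_ip_ix_ix_i^\top\Big).
$$

Since $q_{ki}\le p_i$, inversion gives $v(u_k,S)\le v/\lambda$ for all $k$. The initial bound $\Psi\le T$ also holds for any smaller rational $\lambda$, so exact arithmetic suffices.

**Lower bound.** We use two facts about set cover with sets of size at most $D$.

- For large constant $D$, approximation within $\ln D-O(\ln\ln D)$ is NP-hard [18].
- The greedy algorithm uses at most $1+\ln D$ times the value of any fractional cover [19].

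Take such an instance, with universe $U$ and sets $C_j$. Let $\tau$ be its optimum, which we guess by trying all values. Let $\eta>0$ be small, depending only on $L$ and $\delta$. Put $a=1/\eta$ and $L'=L-\eta$. Let $R$ be a constant multiple of $2^D$ with $aD/R\le\eta$.

*Training examples.* Let $V_j$ be the $R\times U$ matrix whose rows are the vectors of $R^{-1/2}\{\pm1\}^{C_j}$, padded by zeros and repeated equally often. Then $V_j^\top V_j=\Pi_j$ is the coordinate projection onto $C_j$, and $P_j=V_jV_j^\top$ is a projection.

The parameter space is $\mathbb R^U\oplus\bigoplus_j\mathbb R^R$. Block $j$ consists of the $R$ rows of the map

$$
X_j:\ (y_U,(z_{j'})_{j'})\longmapsto\sqrt a\,V_jy_U+\sqrt{L'}\,(I-P_j)z_j .
$$

Each row has squared norm at most $aD/R+L'\le L$. Since $V_j^\top(I-P_j)=0$, we have $X_j^\top X_j=a\Pi_j\oplus L'(I-P_j)$. Set $T=\tau R$. Labeling the blocks of an optimal cover gives posterior precision at least $M=(1+a)I_U\oplus I$.

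*Queries.* Take $g\in U$ and a set $Q$ of at most $2R$ examples. Let $E_j$ be the coordinate projection onto the rows of block $j$ that lie in $Q$. Define

$$
h_j=E_jV_je_g,\qquad y_{g,Q}=\Big(\frac{e_g}{\sqrt a},\ \Big(-\frac{1-\lambda}{\sqrt{L'}}\,h_j\Big)_j\Big).
$$

For each such $y=y_{g,Q}$, include the query $u=My/\sqrt{y^\top My}$. There are polynomially many queries. Each satisfies $u^\top M^{-1}u=1$, so $\mathrm{OPT}\le1$.

*Recovering a cover.* Suppose that $|S|\le T$ and $f(S)\le\rho(L)-\delta$. Let $s_j$ be the fraction of block $j$ in $S$, so that $\sum_js_j\le\tau$. Call $j$ *heavy* if $s_j>\eta$. We claim that every $g$ outside all heavy sets satisfies

$$
\mu:=\sum_{j:\,g\in C_j}s_j>1+\eta .
$$

Suppose not. Let $Q$ be the part of $S$ in the blocks $j$ with $g\in C_j$. Then $|Q|=\mu R\le2R$, and we take $y=y_{g,Q}$. All other blocks annihilate $y$. For the blocks with $g\in C_j$, we have $\|h_j\|^2=s_j$ and

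$$
E_jX_jy=\lambda h_j+(1-\lambda)E_jP_jE_jh_j .
$$

A uniform sign vector $\omega$ and a unit vector $z$ satisfy $\mathbb E\langle\omega,z\rangle^4\le3$. By Cauchy–Schwarz,

$$
\|E_jP_jE_j\|=\|V_j^\top E_jV_j\|\le\sqrt{3s_j}\le\sqrt{3\eta}.
$$

Put $b=(1-\lambda)^2/L'$. Then $\|y\|^2=\eta+\mu b$ and $\langle u,y\rangle^2=y^\top My=1+\eta+\mu b$. By (1),

$$
\frac1{v(u,S)}\le\eta+\frac{\mu\big(b+(\lambda+\sqrt{3\eta})^2\big)}{1+\mu b}.
$$

The right side increases with $\mu$. As $\eta\to0$, we have $b\to\lambda$, so its value at $\mu=1+\eta$ tends to $(\lambda+\lambda^2)/(1+\lambda)=\lambda$. For small $\eta$, independent of $D$, this contradicts $f(S)\le\rho(L)-\delta$. The claim follows.

There are at most $\tau/\eta$ heavy sets. By the claim, $s/(1+\eta)$ fractionally covers the elements that they miss. The greedy algorithm then completes a cover of total size at most

$$
\Big(\frac1\eta+\frac{1+\ln D}{1+\eta}\Big)\tau .
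$$

For large $D$, this implies $\mathrm P=\mathrm{NP}$ by [18]. ∎

### B.3 Proof of Theorem 2

We first prove a geometric statement.

**Theorem 7.** *There is an absolute constant $c_0$ such that the following holds for $c\ge c_0$. Let $z_1,\dots,z_n$ be Euclidean vectors of norm at most $1$, and let $p_i>0$ satisfy $\sum_ip_i\le T$. Let $w_1,\dots,w_K\in\mathbb R^n$ satisfy*

$$
\|w_k\|_1\le1,\qquad\sum_iw_{ki}^2/p_i\le1/c .
$$

*In expected polynomial time, one can find a set $S$ with $|S|\le Tc^{-1/4}$ and, for every $k$, a linear combination of at most $c$ vectors $z_i$ with $i\in S$ that is within $O(1/\log c)$ of $\sum_iw_{ki}z_i$.*

Let $m$ be the largest odd integer with $3^m\le c^{1/10}$. Put $B=3^m$ and $\varepsilon=2/m$, and assume $\varepsilon\le1/2$. With $\mathsf T_m$ the Chebyshev polynomial, let

$$
F(t)=\pm\,\mathsf T_m(\sqrt t)/(m\sqrt t),
$$

where the sign makes $F(0)=1$. This is a polynomial in $t$. Its coefficients have absolute sum at most $(1+\sqrt2)^m\le B$, and

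$$
tF(t)^2\le m^{-2}\qquad\text{for }t\in[0,1]. \tag{3}
$$

For $Z\subseteq[n]$, write $p(Z)=\sum_{i\in Z}p_i$ and $|w|(Z)=\sum_{i\in Z}|w_i|$.

**Lemma 8.** *Let $Z\subseteq[n]$ and $P=p(Z)$. Let $\pi_k$ be finitely many probability vectors on $Z$ with $\pi_{ki}\le\kappa p_i$. There is $C\in\mathbb R^{Z\times Z}$ such that, with $r_i=z_i-\sum_jC_{ij}z_j$:*

- *(a) $\sum_j|C_{ij}|\le B$ for every $i$;*
- *(b) $\sum_j\big(\sum_ip_iC_{ij}^2\big)^{1/2}\le B\sqrt\kappa\,P$;*
- *(c) $\sum_{i,j}\pi_{ki}\pi_{kj}\Gamma_{ij}\langle r_i,r_j\rangle\le2/m^2$ for every $k$ and every $\Gamma\succeq0$ with diagonal entries at most $1$.*

*Proof.* Conditions (a) and (b) define a compact convex set of matrices $C$. Let $\mathcal G$ consist of the matrices

$$
G_{ij}=\sum_k\nu_k\,\pi_{ki}\,\Gamma^k_{ij}\,\pi_{kj},
$$

where $\nu$ is a probability vector and each $\Gamma^k$ is as in (c). This is a compact convex set of positive semidefinite matrices. The function $\sum_{i,j}G_{ij}\langle r_i,r_j\rangle$ is convex in $C$ and linear in $G$. By the minimax theorem, it suffices to find, for each fixed $G\in\mathcal G$, a matrix $C$ satisfying (a) and (b) at which this function is at most $2/m^2$.

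Define

$$
D_i=\sum_k\nu_k\pi_{ki}+p_i/P,\qquad W_{ij}=G_{ij}/D_i .
$$

Then $\sum_iD_i=2$. Since $|\Gamma^k_{ij}|\le1$, the absolute row sums of $W$ are at most $1$. Also, $W$ is self-adjoint and positive semidefinite for the inner product weighted by $D$. So its spectrum lies in $[0,1]$.

Take $C=I-F(W)$. Since $F(0)=1$, we have $C=WH$, where $H$ is a polynomial in $W$ with absolute row sums at most $B$. This gives (a).

For (b), let $\|\cdot\|_p$ be the Euclidean norm weighted by $p$. Since $D_i\ge p_i/P$,

$$
\|\pi_k/D\|_p^2\le P^2\sum_i\pi_{ki}^2/p_i\le\kappa P^2 .
$$

Column $l$ of $W$ is bounded entrywise by $\sum_k\nu_k\pi_{kl}\,(\pi_k/D)$. Hence the column norms of $W$ sum to at most $\sqrt\kappa P$. By the triangle inequality, those of $WH$ sum to at most $B\sqrt\kappa P$.

Finally, $r=F(W)z$. Applying the spectral theorem and (3) in each coordinate of the vectors,

$$
\sum_{i,j}G_{ij}\langle r_i,r_j\rangle=\langle z,WF(W)^2z\rangle_D\le m^{-2}\sum_iD_i\|z_i\|^2\le2/m^2 .
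$$

∎

The maximum in (c) is computed by semidefinite programming and is convex in $C$. So in polynomial time we can find $C$ satisfying (a), (b), and (c) with $2/m^2$ relaxed to $\varepsilon^2=4/m^2$. Taking $\Gamma=gg^\top$ gives

$$
\Big\|\sum_{i\in Z}\pi_{ki}g_ir_i\Big\|\le\varepsilon\qquad\text{for all }k\text{ and all }g\in[-1,1]^Z. \tag{4}
$$

**Lemma 9.** *In the setting of Lemma 8, with at least one vector $\pi_k$, let $\eta\in(0,1)$. In expected polynomial time, one can select at most $8B^2\kappa P/(\eta\varepsilon^2)$ indices and find $Z'\subseteq Z$ and vectors $(\hat z_i)_{i\in Z'}$ such that:*

- *$p(Z\setminus Z')\le\eta P$;*
- *each $\hat z_i$ is a combination of selected vectors, with coefficients of absolute sum at most $2B$;*
- *$\big\|\sum_{i\in Z'}\pi_{ki}g_i(z_i-\hat z_i)\big\|\le2\varepsilon$ for all $k$ and all $g\in[-1,1]^{Z'}$.*

*Proof.* If $C=0$, take $Z'=Z$ and $\hat z_i=0$. Otherwise let $\omega_j$ be probabilities proportional to the column norms in (b). Draw $s=\lceil4B^2\kappa P/(\eta\varepsilon^2)\rceil$ independent indices $j_1,\dots,j_s$ from $\omega$. Since $\kappa P\ge1$, the number $s$ obeys the stated bound. Put

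$$
\hat z_i=\frac1s\sum_{t=1}^s\frac{C_{ij_t}}{\omega_{j_t}}z_{j_t},\qquad\sigma_i^2=\frac1s\sum_{j:\,\omega_j>0}\frac{C_{ij}^2}{\omega_j}.
$$

By (b), $\sum_ip_i\sigma_i^2\le B^2\kappa P^2/s\le\eta\varepsilon^2P/4$.

The vector $\hat z_i$ has mean $z_i-r_i$ and total variance at most $\sigma_i^2$. The quantity $s^{-1}\sum_t|C_{ij_t}|/\omega_{j_t}$ has mean at most $B$ and variance at most $\sigma_i^2$. Let $Z'$ contain those $i$ for which this quantity is at most $2B$ and $\hat z_i$ is within $\varepsilon$ of its mean.

By Chebyshev's inequality, $\Pr(i\notin Z')\le2\sigma_i^2/\varepsilon^2$. Hence $p(Z\setminus Z')\le\eta P$ with probability at least $1/2$, and we resample until this holds. The last property follows from (4), with $g$ extended by zero. ∎

The error in Lemma 9 is proportional to a query's weight on $Z$, although only its weight on $Z'$ is handled. The inner loop below makes these two weights comparable.

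*Proof of Theorem 7.* In each $w=w_k$, set to zero the coordinates with $|w_i|>p_i/\sqrt c$. Their absolute sum is at most $\sqrt c\sum_iw_i^2/p_i\le c^{-1/2}$.

We proceed in stages $j=0,1,\dots$. At the start of stage $j$, there is a set $Z_j$ with $p(Z_j)\le8^{-j}T$. The *unsettled part* of each $w_k$ is its restriction to some subset of $Z_j$. Initially $Z_0=[n]$ and everything is unsettled. Put

$$
\tau_j=\varepsilon2^{-j},\qquad J_j=\lceil\log_2(1/\tau_j)\rceil\le(j+1)/\varepsilon .
$$

Stage $j$ builds sets $Z_j=Z^0\supseteq Z^1\supseteq\dots\supseteq Z^{J_j}$. To obtain $Z^{t+1}$, apply Lemma 9 to $Z^t$ with $\kappa=1/(\tau_j\sqrt c)$ and $\eta=1/(8J_j)$. The probability vectors are $|w|/|w|(Z^t)$ on $Z^t$, for all unsettled parts $w$ with $|w|(Z^t)>\tau_j$. Let $Z^{t+1}$ be the resulting set $Z'$, and add the selected indices to $S$. If there is no such $w$, let $Z^{t+1}=Z^t$. Finally, put $Z_{j+1}=Z_j\setminus Z^{J_j}$, so that $p(Z_{j+1})\le p(Z_j)/8$.

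For each unsettled part $w$, take the first $t$ at which one of the following cases applies.

- If $|w|(Z^t)\le\tau_j$, discard the part of $w$ on $Z^t$. The error is at most $\tau_j$.
- Otherwise, if $t<J_j$ and $|w|(Z^{t+1})\ge|w|(Z^t)/2$, settle the part on $Z^{t+1}$ by replacing each $z_i$ with the vector $\hat z_i$ from this round. The error is at most $2\varepsilon|w|(Z^t)\le4\varepsilon|w|(Z^{t+1})$.

One case must occur, because otherwise the weight halves $J_j$ times and falls to at most $\tau_j$. In both cases, the part left unsettled is supported on $Z_{j+1}$. Everything remaining is discarded once $8^{-j}T/\sqrt c\le\tau_j$, so there are only logarithmically many stages.

The settled parts of $w_k$ have disjoint supports. So the total error is at most $c^{-1/2}+2\varepsilon+4\varepsilon$, and the resulting combination has coefficients of absolute sum at most $2B$. Sample $c$ of its terms independently, in proportion to their absolute coefficients, and form the unbiased estimate. Its expected squared error is at most $4B^2/c$. By resampling, we obtain $c$ terms with additional error at most $3B/\sqrt c$. The final error is $O(1/\log c)$.

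The number of selected indices is at most

$$
\sum_jJ_j\cdot\frac{8B^2\,8^{-j}T\cdot8J_j}{\tau_j\sqrt c\,\varepsilon^2}
\le\frac{64B^2T}{\varepsilon^5\sqrt c}\sum_j\frac{(j+1)^2}{4^j}
=O\big(Tc^{-3/10}\log^5c\big).
$$

This is at most $Tc^{-1/4}$ for large $c$. ∎

*Proof of Theorem 2.* For $c<c_0$, output the empty set. Otherwise, take a feasible point of (2) with $v\le2\,\mathrm{OPT}$. We may assume $v>0$, and we drop the indices with $p_i=0$. Put

$$
y_k=\Big(I+\sum_iq_{ki}x_ix_i^\top\Big)^{-1}u_k,\qquad w_{ki}=q_{ki}\langle x_i,y_k\rangle .
$$

With the convention $0/0=0$,

$$
u_k=y_k+\sum_iw_{ki}x_i,\qquad\|y_k\|^2+\sum_iw_{ki}^2/q_{ki}=\langle u_k,y_k\rangle\le v. \tag{5}
$$

Hence $\sum_iw_{ki}^2/p_i\le v$, and Cauchy–Schwarz gives $\|w_k\|_1\le\sqrt{cv}$.

Lift the vectors to $\bar x_i=(x_i,e_i)$ and $\bar u_k=(u_k,0)$ in $\mathbb R^{d+n}$. By (1), $v(u_k,Q)$ is the squared distance from $\bar u_k$ to the span of $\{\bar x_i:i\in Q\}$. By (5) and $q_{ki}\le1$, we have $\|\bar u_k-\sum_iw_{ki}\bar x_i\|^2\le v$.

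Apply Theorem 7 to $z_i=\bar x_i/\sqrt{1+L}$ and the weights $w_k/\sqrt{cv}$. It returns a set $S$ and prompts $Q_k\subseteq S$ of size at most $c$, with

$$
\sqrt{v(u_k,Q_k)}\le\sqrt v+\sqrt{(1+L)cv}\cdot O(1/\log c).
$$

Squaring completes the proof. ∎

### B.4 Proof of Theorem 3

Write $\tau(H)$ for the minimum size of a vertex cover of a hypergraph $H$. By [20], for every constant $A$ there is an $r$ such that the following problem is NP-hard: given an $r$-uniform hypergraph $H$ and an integer $\tau\ge1$, distinguish $\tau(H)\le\tau$ from $\tau(H)>A\tau$. We take $A=32\beta$.

Let $V$ be the vertex set of $H$, and put

$$
h=|V|+1,\qquad D=2rc,\qquad M=(8h)^{3D},\qquad N=M^{2D}.
$$

Consider the grid $[N]^D$ and its $n_0=DN^{D-1}$ axis-parallel lines. Since $r$ and $c$ are constants, the grid has polynomial size. Write $\ell_1(z),\dots,\ell_D(z)$ for the lines through a point $z$.

Give each line $\ell$ an independent uniform color $\phi(\ell)\in V\cup\{\bot\}$. A *pattern* for an edge $e$ is a sequence in $(e\cup\{\bot\})^D$ that contains each vertex of $e$ exactly $c$ times. Call $z$ a *test point* if the colors of its $D$ lines form a pattern for some edge. The training examples will be the lines not colored $\bot$, and the queries will be the test points.

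We first show that the random coloring preserves the difficulty of covering. We then realize point-line incidence by feature vectors.

**Lemma 10.** *With probability at least $0.9$, every set of lines not colored $\bot$ that covers all test points has size at least $\tau(H)\,n_0/(16h)$.*

*Proof.* Suppose that a smaller cover exists with probability more than $0.1$. Condition on this event, and fix one such cover $S=S(\phi)$ for each coloring in it. Let $X_\ell=(\phi(\ell),\mathbf 1[\ell\in S])$, which takes at most $2h$ values. Write $\mathrm H$ for entropy and $\mathrm I$ for mutual information, and put $\Lambda=\ln(2h)$.

Let $R_1,\dots,R_M$ be independent random sets of lines, independent of $\phi$. Each contains each line independently with probability $M^{-2}$. Let $\mathcal F_t$ reveal $R_1,\dots,R_t$ and the values $X_\ell$ on their union.

*Step 1: the lines through a point become nearly independent.* Fix a line $\ell$. For $z\in\ell$, let $G_z$ be the other $D-1$ lines through $z$. These $N$ groups are disjoint. So $R_{t+1}$ contains a whole group, except with probability $(1-M^{-2(D-1)})^N\le1/M$. By symmetry, a uniformly chosen group among those it contains is uniform among all $N$ groups. Conditioning reduces entropy, so

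$$
\mathrm H(X_\ell\mid\mathcal F_{t+1})\le\mathbb E_{z\in\ell}\,\mathrm H(X_\ell\mid\mathcal F_t,X_{G_z})+\Lambda/M .
$$

Summing over $t=0,\dots,M-1$ gives $\sum_t\mathbb E_{z\in\ell}\,\mathrm I(X_\ell;X_{G_z}\mid\mathcal F_t)\le2\Lambda$. Now average over $\ell$. For some $t<M$ and a uniform grid point $z$,

$$
\mathbb E_z\sum_{j=1}^D\mathrm I\big(X_{\ell_j(z)};(X_{\ell_i(z)})_{i\ne j}\mid\mathcal F_t\big)\le2D\Lambda/M. \tag{6}
$$

By the chain rule, the left side bounds the expected Kullback–Leibler divergence of the conditional joint law of $(X_{\ell_j(z)})_j$ from the product of its marginals.

*Step 2: the colors stay nearly uniform.* We have $\mathrm H(\phi)\ge n_0\ln h-\ln10$. In expectation at most $n_0/M$ lines are revealed, so $\mathrm I(\phi;\mathcal F_t)\le n_0\Lambda/M$. By subadditivity of entropy,

$$
\mathbb E_z\sum_{j=1}^D\big(\ln h-\mathrm H(\phi(\ell_j(z))\mid\mathcal F_t)\big)\le D\Big(\frac{\ln10}{n_0}+\frac\Lambda M\Big)\le2D\Lambda/M. \tag{7}
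$$

Each summand is the expected divergence of a color's conditional law from the uniform law.

*Step 3: some test point is missed.* By the assumption on $|S|$, we have $\mathbb E_z\sum_j\Pr(\ell_j(z)\in S)<D\tau(H)/(16h)$. By Markov's inequality, we can fix $z$ and a value of $\mathcal F_t$ such that the divergences from Steps 1 and 2 sum to at most $12D\Lambda/M$, and

$$
\sum_j\Pr(\ell_j\in S)<D\tau(H)/(8h). \tag{8}
$$

Here and below, $\ell_j=\ell_j(z)$ and probabilities are conditional on this value. By Pinsker's inequality and the choice of $M$, each corresponding total variation distance is less than $(4h)^{-D}$. In particular, each color has probability at least $1/(2h)$ on each line $\ell_j$.

Call a pair $(j,a)\in[D]\times V$ *blocked* if $\Pr(\phi(\ell_j)=a,\ \ell_j\in S)\ge1/(4h)$. By (8), fewer than $D\tau(H)/2$ pairs are blocked. So fewer than $\tau(H)$ vertices are blocked in at least $D/2$ directions, and some edge $e$ contains none of them.

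Each vertex of $e$ has more than $D/2=rc$ unblocked directions. Assign $c$ of them to each vertex, greedily and without overlap, and assign $\bot$ to the remaining directions. This gives a pattern $(a_j)_j$ for $e$. Lines colored $\bot$ are never in $S$, so

$$
\Pr(\phi(\ell_j)=a_j,\ \ell_j\notin S)\ge1/(4h)\qquad\text{for every }j.
$$

Under the product of the marginals, these $D$ events occur together with probability at least $(4h)^{-D}$. They therefore occur together with positive probability under the joint law. In that outcome $z$ is a test point not covered by $S$, which is a contradiction. ∎

**Lemma 11.** *Let $m=\lceil\log_2c\rceil$. One can construct in polynomial time vectors $x_\ell$ for the lines, with $\|x_\ell\|^2=L$, and vectors $u_z$ for the points, such that:*

- *(a) if $Q$ consists of $c$ lines through $z$, then $v(u_z,Q)\le(1+L)/(cL)$;*
- *(b) if $|Q|\le c$ and no line of $Q$ passes through $z$, then $v(u_z,Q)\ge1/(4m^2(1+L))$.*

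*Proof.* Fix $s\in(0,1)$. Let $P_s$ be the law of a random set $J\subseteq[D]$ that contains each coordinate independently with probability $s^2$. Write $z_{-J}$ for $z$ with the coordinates in $J$ erased. Take orthonormal vectors $e_{J,z_{-J}}$. For a point $z$, and for a line $\ell$ in direction $j$ through a point $z'$, define

$$
\mathbf a_s(z)=\sum_J\sqrt{P_s(J)}\;e_{J,z_{-J}},\qquad
\mathbf b_s(\ell)=\frac1s\sum_{J\ni j}\sqrt{P_s(J)}\;e_{J,z'_{-J}} .
$$

Both are unit vectors, and $\mathbf b_s(\ell)$ does not depend on the choice of $z'\in\ell$. If $\Delta$ is the Hamming distance from $z$ to $\ell$, then

$$
\langle\mathbf a_s(z),\mathbf b_s(\ell)\rangle=s^{2\Delta+1}. \tag{9}
$$

Distinct lines $\ell,\ell'$ through $z$ satisfy $\langle\mathbf b_s(\ell),\mathbf b_s(\ell')\rangle=s^2$. It follows that the vectors $\mathbf b_s(\ell)-s\,\mathbf a_s(z)$, for $\ell\ni z$, are pairwise orthogonal and have norm at most $1$.

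By Bernstein's inequality, $|g'(0)|\le2m\max_{[-1/2,1/2]}|g|$ for every polynomial $g$ of degree at most $m$. By finite-dimensional duality, the functional $g\mapsto g'(0)$ is integration against a finitely supported signed measure on $[-1/2,1/2]$ of total variation at most $2m$.

Only the odd moments of this measure matter. So we drop its atom at $0$, reflect its negative atoms with a change of sign, and normalize. We obtain weights $\mu_s$ at finitely many points $s\in(0,1/2]$ with

$$
\sum_s|\mu_s|=1,\qquad\sum_s\mu_ss\ge\frac1{2m},\qquad\Big|\sum_s\mu_ss^{2\Delta+1}\Big|\le2^{-m}\quad\text{for }\Delta\ge1. \tag{10}
$$

The last bound holds because the sum vanishes if $2\Delta+1\le m$, and $s^{2\Delta+1}\le2^{-m}$ otherwise. Define

$$
x_\ell=\sqrt L\bigoplus_s\sqrt{|\mu_s|}\,\mathbf b_s(\ell),\qquad
u_z=\bigoplus_s\sqrt{|\mu_s|}\,s\,\mathbf a_s(z),\qquad
y_z=\bigoplus_s\operatorname{sgn}(\mu_s)\sqrt{|\mu_s|}\,\mathbf a_s(z).
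$$

For (a), use the weights $w_\ell=1/(c\sqrt L)$ in (1). By the orthogonality above, the squared residual is at most $1/c$. Also $\|w\|^2=1/(cL)$.

For (b), use $y=y_z$ in (1). It is a unit vector. By (9) and (10), we have $\langle u_z,y_z\rangle\ge1/(2m)$ and $\sum_{\ell\in Q}\langle x_\ell,y_z\rangle^2\le cL4^{-m}\le L$. ∎

*Proof of Theorem 3.* Use the vectors of Lemma 11 for the training examples and queries, and set $T=\lfloor2\tau n_0/h\rfloor$. Run the assumed algorithm. Accept if it returns at most $\beta T$ lines that cover all test points.

Suppose that $\tau(H)\le\tau$, and take all lines whose color lies in a fixed minimum vertex cover. By Chebyshev's inequality, there are at most $T$ of them with probability at least $0.9$. Each test point lies on at least $c$ of these lines, so $\mathrm{OPT}\le(1+L)/(cL)$ by Lemma 11(a). When the algorithm succeeds, its output has $f(S)\le1/(5m^2(1+L))$. By Lemma 11(b), it then covers all test points. We accept with probability at least $0.6$.

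Suppose that $\tau(H)>32\beta\tau$. By Lemma 10, with probability at least $0.9$ every cover has more than $2\beta\tau n_0/h\ge\beta T$ lines. We accept with probability at most $0.1$.

Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

### B.5 Proof of Proposition 4

Use the notation of the proof of Theorem 2, and let $J=\lceil\log_2(4K)\rceil$. Draw $J$ independent sets, each containing each $i$ independently with probability $p_i/(4J)$. Their union $S$ has size at most $T$ with probability at least $3/4$.

For each query $k$, thin each set by keeping $i$ with probability $q_{ki}/p_i$. A thinned set $Q$ has expected size at most $c/4$. The vector $\sum_{i\in Q}(4Jw_{ki}/q_{ki})\bar x_i$ has mean $\sum_iw_{ki}\bar x_i$, and by (5) its total variance is at most $4J(1+L)v$. Hence $\mathbb E\,v(u_k,Q)\le(1+4J(1+L))v$.

By Markov's inequality, with probability at least $1/2$ we have both $|Q|\le c$ and $v(u_k,Q)\le4(1+4J(1+L))v$. So with probability at least $1-K2^{-J}\ge3/4$, every query has such a set among its $J$ thinned sets. All these conditions can be checked, and we repeat until they hold. ∎
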